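\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\fn}[1]{\lVert #1\rVert_{\rm F}}
\newcommand{\cV}{\mathcal V}
\newcommand{\cL}{\mathcal L}
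\newcommand{\Df}{\mathfrak D}
\newcommand{\eps}{\varepsilon}
\newcommand{\pe}{\prec_\varepsilon}
\newcommand{\ii}{\mathrm i}

\title{Tracy--Widom fluctuations beyond the Perron mode\\
in Gaussian softmax attention,\\ up to the sharp temperature threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns the $n\times n$ softmax attention matrix $A$ built from
Gaussian queries and keys of dimension proportional to $n$. At fixed inverse
temperature $\beta$, Jerschow \cite{J} showed that $ns_k(A)^2$ converges in
probability to the upper bulk edge for each $k\ge2$. Here the joint
fluctuations of these singular values are shown to be of
Tracy--Widom--Airy type, with explicit deterministic centering and scale.
The inverse temperature may grow, provided that
$\limsup\beta/\sqrt{\log n}<1-1/\sqrt2$. This constant is sharp: immediately
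above it the leading non-Perron singular values leave the bulk and have
Poisson statistics. Close to the threshold the edge must be corrected by the
factor $1+e^{4\beta^2}/n$. The proof writes the normalized matrix exactly in
terms of conditionally independent rows, expands the moments of one row in
the correlations between the keys, and replaces the rows one at a time by
Gaussian rows of slightly larger variance.
\end{abstract}

\section{Introduction}

Let $A$ be the softmax attention matrix of $n$ orthonormal tokens, with
Gaussian query and key weights of dimension $p\asymp n$. At fixed inverse
temperature $\beta$, its largest singular value is close to one. Hayase,
Collins and Karakida \cite{HCK} found the limiting distribution of the
remaining values $ns_k(A)^2$. Jerschow \cite[Theorem~2.1]{J} then proved that
the first $o(n)$ of them converge in probability to the upper edge of that
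distribution. His theorem gives no rate and no limit law. It also does not
cover the long-context scale $\beta\asymp\sqrt{\log n}$, which is raised as an
open problem in \cite{HCK}.

This paper determines the fluctuations, and the temperature at which edge
sticking ends. Put $\theta_c:=1-1/\sqrt2$. If
$\limsup\beta/\sqrt{\log n}<\theta_c$, then
\[
 \frac{n^{2/3}}{\varpi_n}
 \Bigl(ns_2(A)^2-\Bigl(1+\frac{e^{4\beta^2}}n\Bigr)E_n\Bigr)
 \Longrightarrow \mathrm{TW}_1 ,
\]
where $E_n$ is the bulk edge and $\varpi_n\asymp E_n$ is explicit. If
$\beta/\sqrt{\log n}\to\theta\in(\theta_c,2\theta_c)$, then $ns_2(A)^2/E_n$
diverges as a power of $n$, and the limit law is Fr\'echet.

The closest general results concern sample covariance matrices of vectors
$x$ for which $x^\top Bx$ concentrates on the scale $\fn B$. Local laws for
this class are proved in \cite{FMPW,MM}, and Tracy--Widom limits in
\cite{CL,MYZ,TWA}; the theorem in \cite{MYZ} also allows fluctuating norms. At
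fixed $\beta$ and given the keys, the centered, unnormalized exponential
features belong to this class \cite[Section~8]{J}. Three further problems
must be solved for attention. First, the row normalizers and the randomness
of the keys cause perturbations of norm about $n^{-1/2}$, which exceeds the
fluctuation scale $n^{-2/3}$. Second, interlacing removes the Perron mode
only up to a shift of the index, and such a shift changes the limit law.
Third, for $\beta\asymp\sqrt{\log n}$ the concentration hypothesis is false,
already for $B=e_1e_1^\top$. Near the threshold the standardized entries have
fourth moment larger than $n^{1/3}$, and the largest of them is almost
$\sqrt n$. For this reason the comparison is made directly with a Gaussian
matrix, and no non-Gaussian local law is quoted.

Several ideas are taken from earlier work. Conditioning on the keys, the
use of El Karoui's kernel approximation \cite{EK}, and the convexity argument
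for the conditional edge come from \cite{J}. Replacement of whole samples
follows Pillai and Yin \cite{PY}. Proving a local law by comparison, with a
bootstrap in the spectral scale, is the method of Knowles and Yin \cite{KY}.
Fourth-cumulant shifts of the edge are known for sparse matrices with
independent entries \cite{LSsparse,HLS}. For independent entries it is also
known that the largest entry decides whether the Tracy--Widom law holds
\cite{LY}, and that dominant entries give Poisson statistics \cite{So,ABP}.

\paragraph{Organization.}
The results are stated in Section~\ref{sec:model}, and
Section~\ref{sec:edge} collects the Gaussian input.
Sections~\ref{sec:softmax} and \ref{sec:keys} construct the independent rows
and locate their conditional edge. Section~\ref{sec:row} estimates the
moments of one row. Sections~\ref{sec:local} and \ref{sec:replace} carry out
the comparison, and Section~\ref{sec:completion} restores the Perron mode.
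Section~\ref{sec:outliers} treats the regime above the threshold.
Section~\ref{sec:square} evaluates the constants.

\section{Model and main result}
\label{sec:model}

The model is that of \cite{HCK,J}, with the context length written $n$
instead of $\ell$. A deterministic input $X\in\R^{n\times d}$ satisfies
$XX^\top=I$, and $W^Q,W^K\in\R^{d\times p}$ have independent
$\mathcal N(0,1)$ entries. Then $Q=XW^Q$ and $K=XW^K$ are independent
standard Gaussian $n\times p$ matrices, so $X$ and $d$ play no further role.
Denote their rows by $q_i$ and $k_j$, and set
\[
 S_{ij}=\frac{q_i^\top k_j}{\sqrt p},\qquad
 A_{ij}=\frac{e^{\beta S_{ij}}}{\sum_{l}e^{\beta S_{il}}},\qquad
 \frac np\to\rho\in(0,\infty).
\]
The inverse temperature $\beta=\beta_n>0$ is deterministic. Write
\[
 a=e^{\beta^2}-1-\beta^2,\qquad b=\beta^2,\qquad \sigma^2=a+b,\qquad
 \tau=\frac{e^{4\beta^2}}n .
\]
With $\mathrm{MP}_{n/p}$ the Marchenko--Pastur law of ratio $n/p$ and mean
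one, let
\[
 \Phi(q)=\frac1q+\int\frac{a+bx}{1-q(a+bx)}\,d\mathrm{MP}_{n/p}(x),
 \qquad 0<q<\frac1{a+b(1+\sqrt{n/p})^2}.
\]
This function is strictly convex and has a unique minimizer $q_*$
\cite[Section~3]{J}. Define
\[
 E_n:=\Phi(q_*),\qquad \varpi_n:=\bigl(\Phi''(q_*)/2\bigr)^{1/3}.
\]
Thus $E_n$ is the edge $E_+(\beta,n/p)$ of \cite{J}. Let
$\mathfrak a_1>\mathfrak a_2>\cdots$ be the joint limit of the variables
$n^{2/3}(\lambda_k-2)$ for the Gaussian orthogonal ensemble, so that
$\mathfrak a_1$ has law $\mathrm{TW}_1$.

\begin{theorem}[Tracy--Widom fluctuations below the threshold]
\label{thm:main}
Suppose that $\limsup\beta/\sqrt{\log n}<\theta_c=1-1/\sqrt2$. Then, for every
fixed $m$,
\[
 \Bigl(\frac{n^{2/3}}{\varpi_n}\bigl(ns_{k+1}(A)^2-(1+\tau)E_n\bigr)
 \Bigr)_{k=1}^m\Longrightarrow(\mathfrak a_k)_{k=1}^m .
\]
Moreover, $\max_{2\le k\le m_n}|ns_k(A)^2/E_n-1|\to0$ in probability for every
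deterministic sequence $2\le m_n=o(n)$.
\end{theorem}

For fixed $\beta$, the last assertion is \cite[Theorem~2.1]{J}.

\begin{theorem}[Poisson outliers above the threshold]
\label{thm:outliers}
Suppose that $\beta/\sqrt{\log n}\to\theta\in(\theta_c,2\theta_c)$. Define $t_n$
by $\Pp(\mathcal N(0,1)>t_n)=n^{-2}$, and put
$\Theta_n=e^{\beta t_n-\beta^2/2}$. Let $\Gamma_1<\Gamma_2<\cdots$ be the points
of a Poisson process of rate one on $(0,\infty)$. Then, for every fixed $m$,
\[
 \bigl(ns_{k+1}(A)/\Theta_n\bigr)_{k=1}^m
 \Longrightarrow\bigl(\Gamma_k^{-\theta/2}\bigr)_{k=1}^m .
\]
In particular $ns_k(A)^2/E_n=n^{4\theta-2\theta^2-1+o_{\Pp}(1)}\to\infty$ for
each fixed $k\ge2$.
\end{theorem}

Hence $\theta_c$ cannot be increased in either assertion of
Theorem~\ref{thm:main}. No claim is made about the critical case
$\theta=\theta_c$ or about $\theta\ge2\theta_c$.

\begin{remark}[The correction to the edge]
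Since $E_n\asymp\varpi_n$, the factor $1+\tau$ can be dropped if and only if
$\beta^2-\frac1{12}\log n\to-\infty$. This includes every fixed $\beta$. As
$1/\sqrt{12}<\theta_c$, the correction is needed in part of the Tracy--Widom
regime.
\end{remark}

Throughout, $u=n^{-1/2}\one$ and $P=I-uu^\top$. The symbols $\norm\cdot$ and
$\fn\cdot$ denote the Euclidean or operator norm and the Frobenius norm.
Eigenvalues are listed in decreasing order. A quantity is \emph{negligible}
if it is $O(n^{-C})$ for every $C$. An event holds \emph{with high
probability} if its complement has negligible probability. We write
$\xi\prec\xi'$ or $\xi=O_\prec(\xi')$ if, for every $\eps>0$,
$|\xi|\le n^\eps\xi'$ with high probability, uniformly in all indices. For
variables with polynomially bounded moments such bounds pass to moments. This
will be used without comment.

\section{The limiting edge and the Gaussian model}
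\label{sec:edge}

Let $\pi$ be the image of $\mathrm{MP}_{n/p}$ under
$x\mapsto(a+bx)/\sigma^2$, and let $t_+\in[1,C]$ be the top of its support. The
function
\[
 \Phi_\pi(q)=\frac1q+\int\frac t{1-qt}\,d\pi(t)
\]
has minimizer $q_\pi=\sigma^2q_*$ and minimum $E_n/\sigma^2$.

\begin{lemma}[Uniform regularity]
\label{lem:regular}
Uniformly in $\beta>0$, one has $1/2\le q_\pi t_+\le1-c$. Consequently
$E_n\asymp\varpi_n\asymp\sigma^2$.
\end{lemma}

\begin{proof}
The critical point equation is
\begin{equation}
 \int\Bigl(\frac{q_\pi t}{1-q_\pi t}\Bigr)^2d\pi(t)=1,
 \label{eq:critical}
\end{equation}
which forces $q_\pi t_+\ge1/2$. Put $s=1-q_\pi t_+$, and suppose $s\le1/4$. The
Marchenko--Pastur law gives mass at least $cs^{3/2}$ to the points within $s$
of its top. At their images $1-q_\pi t\le2s$, because $q_\pi\le1$ and
$b\le\sigma^2$. Thus \eqref{eq:critical} gives $1\ge cs^{-1/2}/16$.
\end{proof}

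For an $n\times n$ matrix $\Sigma\succeq0$, define $\Phi_\Sigma$ in the same way
from its empirical spectral distribution. Let $q_\Sigma$ be the minimizer on
$(0,\norm\Sigma^{-1})$, and put $L_\Sigma=\Phi_\Sigma(q_\Sigma)$ and
$\varpi_\Sigma=(\Phi_\Sigma''(q_\Sigma)/2)^{1/3}$. For $\im z>0$, let
$\mathfrak m=\mathfrak m(z)$ solve $z=\Phi_\Sigma(-\mathfrak m)$ with
$\im\mathfrak m>0$. Set
\begin{equation}
 \Pi(z)=-\frac1z(I+\mathfrak m\Sigma)^{-1},\quad\text{so that}\quad
 \frac1n\Tr\Pi=\mathfrak m,\quad 1+\frac1n\Tr\Sigma\Pi=-\frac1{z\mathfrak m}.
 \label{eq:Pi}
\end{equation}

The following known facts are contained in \cite[Theorems~3.14 and 3.16,
Corollary~3.19(i), Appendix~A]{KY}. Part (c) is due to Lee and Schnelli
\cite{LS}.

\begin{proposition}[Gaussian input]
\label{prop:gauss}
Assume $\norm\Sigma\le C$, $\Tr\Sigma\ge cn$ and $q_\Sigma\norm\Sigma\le1-c$. Let
$H=\sum_{i=1}^ng_ig_i^\top$ with independent
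$g_i\sim\mathcal N(0,\Sigma/n)$, and write $L=L_\Sigma$.
\begin{enumerate}
\item[(a)] For $z=E+\ii\eta$ with $L\le E\le L+3$ and $n^{-1/2}\le\eta\le1$,
\[
 c\le|\mathfrak m|\le q_\Sigma,\qquad
 \im\mathfrak m\asymp\frac{\eta}{\sqrt{E-L+\eta}},\qquad
 |\mathfrak m+q_\Sigma|\le C|z-L|^{1/2},
\]
and $v^\top((H-z)^{-1}-\Pi)v\prec(n\eta)^{-1/2}$ for deterministic unit
vectors $v$.
\item[(b)] $\lambda_1(H)-L\prec n^{-2/3}$, and
$\#\{k:\lambda_k(H)\ge L-s\}\prec ns^{3/2}$ for $s\ge n^{-2/3}$.
\item[(c)] For fixed $m$,
$\bigl(n^{2/3}(\lambda_k(H)-L)/\varpi_\Sigma\bigr)_{k\le m}
\Rightarrow(\mathfrak a_k)_{k\le m}$.
\end{enumerate}
\end{proposition}

The definition of a regular edge in \cite{KY} also requires $L$ to be separated
from the other critical values of the rational function $\Phi_\Sigma$. This
is automatic. If $q=q_\Sigma$ and $q'$ is another real critical point, then
$q/q'\le1-c$, and the two critical point equations give
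\[
 \Phi_\Sigma(q)-\Phi_\Sigma(q')
 =\frac{(q'-q)^3}{2qq'n}\Tr\bigl[\Sigma^2(I-q\Sigma)^{-2}(I-q'\Sigma)^{-2}\bigr]
 \ge\frac{(1-q/q')^3}{2q}.
\]

\section{Exact softmax reduction}
\label{sec:softmax}

Until Section~\ref{sec:outliers}, the hypothesis of Theorem~\ref{thm:main} is in
force. The function $2\theta-\theta^2$ increases to $1/2$ on $[0,\theta_c]$, and
$\theta_c^2<0.086$. Hence there is $\delta\in(0,0.1)$ such that, for large $n$,
\begin{equation}
 e^{2\beta\sqrt{\log n}-\beta^2}\le\phi:=n^{1/2-\delta},\qquad
 \sigma\le e^{\beta^2/2}\le n^{0.043},\qquad \tau\le n^{-0.656}.
 \label{eq:sub}
\end{equation}
Put $\mu_1=1$ and $\mu_m=n^{0.043\,m(m-2)}$ for $m\ge2$. In particular
\[
 \mu_2=1,\quad\mu_3=n^{0.129},\quad\mu_4=n^{0.344},\quad
 \mu_6=n^{1.032},\quad\mu_8=n^{2.064}.
\]

\subsection{Conditioning and truncation}

Let $W=KK^\top/p$ and $s_{ij}=q_i^\top k_j/\norm{k_j}$. Given $K$, the vectors
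$(s_{ij})_j$ are independent with law $\mathcal N(0,I+\Omega)$, where
$\Omega_{jj}=0$ and $\Omega_{jk}=W_{jk}/\sqrt{W_{jj}W_{kk}}$ for $j\ne k$.

Put $t_*=2\sqrt{\log n}$. Choose a smooth odd function $\chi$ with $\chi(s)=s$
for $|s|\le t_*$ and $0\le\chi'\le1$, which is constant on $[t_*+1,\infty)$ and
has each derivative bounded uniformly in $n$. With $s$ standard Gaussian,
define the following functions of $K$:
\begin{gather*}
 V_j(s)=e^{\beta\sqrt{W_{jj}}\chi(s)-\beta^2/2},\qquad D_j=\E_sV_j(s),\qquad
 f_j=\frac{V_j-D_j}\sigma,\\
 Z=\sum_jD_j,\qquad \Lambda=\diag\bigl(\E_sf_j'(s)\bigr).
\end{gather*}

\begin{lemma}
\label{lem:f}
With probability tending to one, the keys satisfy
\begin{equation}
 \max_{j,k}|W_{jk}-\delta_{jk}|\le n^{-1/2}\log n,\quad
 \norm W+\norm\Omega+\norm\Lambda\le C,\quad
 \norm{\Omega\Lambda\one}_\infty\le\log n .
 \label{eq:keys}
\end{equation}
For such keys and all fixed integers $d\ge0$, $m\ge2$,
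\begin{equation}
 \sup|f_j^{(d)}|\prec\phi,\qquad
 \E_s|f_j^{(d)}(s)|^m\prec e^{\beta^2m(m-2)/2}\le\mu_m .
 \label{eq:f}
\end{equation}
\end{lemma}

\begin{proof}
The bounds on $W$ and $\Omega$ are standard Gaussian estimates. Truncation
reduces $|V_j(s)-1|$, so $|\Lambda_{jj}|^2=|\E sf_j|^2\le\E f_j^2\le C$.
Multiplying the keys by independent random signs preserves their law and
$\Lambda$. Since $\sum_k\Omega_{jk}^2\le C$, Hoeffding's inequality gives the
last bound in \eqref{eq:keys}.

As $\beta/\sigma\le(1+\beta)e^{-\beta^2/2}$, we have
$|f_j^{(d)}|\prec e^{-\beta^2/2}V_j$ for $d\ge1$. Now \eqref{eq:f} follows from
\eqref{eq:sub} and the moments of the lognormal law. For $d=0$, integrate the
uniform bound on $f_j'$ over $[-t_*-1,t_*+1]$, and use the Gaussian Poincar\'e
inequality in $L^m$.
\end{proof}

\subsection{Independent rows}

Write $D=(D_j)_j$, and set
\begin{gather*}
 x_i=(f_j(s_{ij}))_j,\qquad r_i=\frac{\sigma\one^\top x_i}Z,\qquad
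 J=I-\frac{(D-\sigma u)\one^\top}Z,\\
 y_i=Jx_i+u,\qquad h_i=\frac{y_i}{\sqrt n\,(1+r_i)} .
\end{gather*}
Here $1+r_i=Z^{-1}\sum_jV_j(s_{ij})>0$. Given $K$, the $h_i$ are independent and
identically distributed. Let $Y$ be the matrix with rows $h_i^\top$.

The event $\max_{i,j}|s_{ij}|\le t_*$ has conditional probability $1-O(1/t_*)$.
On it the $i$th row of $A$ is
\[
 \frac{D+\sigma x_i}{Z(1+r_i)}=\frac DZ+\frac\sigma Z\,
 \frac{x_i-r_iD/\sigma}{1+r_i}.
\]
Since $y_i=x_i-r_iD/\sigma+(1+r_i)u$, this gives the exact identities
\begin{equation}
 Y=\frac Z{\sigma\sqrt n}\Bigl(A-\frac{\one D^\top}Z\Bigr)+uu^\top,\qquad Yu=u .
 \label{eq:Y}
\end{equation}
So $Y$ keeps the row normalizers, together with a copy of the Perron mode that
is too weak to create an outlier. That copy is used in
Section~\ref{sec:completion}. Define
\[
 \Sigma_x=\E[x_ix_i^\top\mid K],\qquad
 \Sigma=\E[y_iy_i^\top\mid K]=J\Sigma_xJ^\top+uu^\top .
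\]

\section{Location of the finite conditional edge}
\label{sec:keys}

\begin{proposition}[Conditional edge at the fluctuation scale]
\label{prop:keys}
With probability tending to one, the keys satisfy \eqref{eq:keys} and the
following conditions.
\begin{enumerate}
\item[(a)] $|Z/n-1|\le n^{-0.9}$, $\norm{D-\one}\prec\sigma$, and
$\norm{J-P}\le n^{-0.45}$.
\item[(b)] $\norm\Sigma\le C$, $n^{-1}\Tr\Sigma=1+o(1)$, and
$q_\Sigma\norm\Sigma\le1-c$.
\item[(c)] $|L_\Sigma-E_n/\sigma^2|\le n^{-3/4}$ and
$\varpi_\Sigma=(1+o(1))\varpi_n/\sigma^2$.
\item[(d)] If $e^{\beta^2}\ge n^{0.08}$, then $\norm{\Sigma-I}\le n^{-0.07}$.
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Step 1: the effect of truncation.}
Let $V_j^0,D_j^0,f_j^0$ be defined without truncation, and let
$g_j=(V_j^0-V_j)/\sigma$. This function vanishes for $|s|\le t_*$. For $|s|>t_*$,
both $g_j$ and $f_j^0$ are $O_\prec\bigl(|s|(1+e^{-\beta^2/2}V^0_j)\bigr)$.
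Completing the square gives
\[
 \E g_j^2+\E|g_jf_j^0|\prec e^{-(t_*-2\beta)^2/2}\le n^{-1}.
\]
By Cauchy--Schwarz, $\E(1+|s|)|g_j|\prec n^{-3/2}$. With
$\Delta=\diag(W_{jj}-1)$, it follows that
\[
 D_j=1+\tfrac12\beta^2\Delta_{jj}+O_\prec(\sigma/n).
\]
Since $\Tr\Delta$ and $\fn\Delta$ are $O_{\Pp}(1)$, this proves (a). For $j\ne k$
and any $f\in L^2$, the Hermite expansion gives
\[
 |\operatorname{Cov}(f(s_{ij}),g_k(s_{ik})\mid K)|
 \le\norm f_{L^2}\bigl(|\Omega_{jk}|\,|\E sg_k|+\Omega_{jk}^2\norm{g_k}_{L^2}\bigr)
 \prec n^{-3/2}\norm f_{L^2}.
\]
Thus truncation changes $\Sigma_x$ by $O_\prec(n^{-1/2})$ in Frobenius norm.

\emph{Step 2: expansion of the covariance.}
The untruncated covariance has entries
$\sigma^{-2}D_j^0D_k^0(e^{\beta^2W_{jk}}-1)$, where
$D_j^0=e^{\beta^2\Delta_{jj}/2}$; see \cite[Section~6]{J}. Let
$T=(aI+bW)/\sigma^2$, and let $W^{(2)}$ have entries $W_{jk}^2\one_{j\ne k}$.
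Expand the diagonal entries with error $O_\prec(n^{-1})$ and the others with
error $O_\prec(n^{-3/2})$. The result is
\begin{gather*}
 \Sigma_x=T+\mathcal E+\frac\alpha p\one\one^\top,\\
 \mathcal E=\alpha'\Delta+\alpha(\Delta W+W\Delta)
 +\alpha\Bigl(W^{(2)}-\frac{\one\one^\top}p\Bigr)+\mathcal R,
\end{gather*}
where $\alpha=\beta^4/(2\sigma^2)\le1$, $\alpha'=O(1+\beta^2)$ is a scalar, and
$\fn{\mathcal R}\prec n^{-1/2}$. By \eqref{eq:keys},
$\fn{W^{(2)}}+\fn{\mathcal E}\prec1$. Hence
$\norm{\Sigma_x-I}\prec\sigma^{-2}+n^{-1/2}$, which with (a) proves (d).

For the kernel $t^2$, \cite[Theorem~2.1]{EK} gives
$\norm{W^{(2)}-\one\one^\top/p}\to0$ in probability. So
$\norm{\mathcal E}=o_{\Pp}(1)$ and $\Sigma=PTP+uu^\top+o_{\Pp}(1)$ in norm. The
convergence of the largest Wishart eigenvalue, together with $t_+\ge1$, shows that
\begin{equation}
 \max\{\norm T,\norm{T+\mathcal E},\norm\Sigma\}\le t_++o_{\Pp}(1).
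 \label{eq:top}
\end{equation}
Also $n^{-1}\Tr\Sigma\to1$ in probability.

\emph{Step 3: linear statistics.}
Take a deterministic $q$ with $|q-q_\pi|\le n^{-0.4}$, and let
$\varphi(t)=t/(1-qt)$. By Lemma~\ref{lem:regular} and \eqref{eq:top}, its pole
stays away from all three spectra. The matrix $\Sigma-T-\mathcal E$ has bounded
rank. Interlacing and the resolvent identity therefore give
\[
 \Tr\varphi(\Sigma)=\Tr\varphi(T)+\Tr(\varphi'(T)\mathcal E)+O(1+\fn{\mathcal E}^2).
\]

Let $B$ be $\varphi'(T)$ or $W\varphi'(T)$, set to zero if $\norm T$ exceeds
$t_+$ by more than a small constant. It is a bounded function of $W$, so its law
is orthogonally invariant. Hence $\E\sum_j(B_{jj}-n^{-1}\Tr B)^2\le C$, and
\[
 \Tr B\Delta=\frac{\Tr B}n\Tr\Delta+\sum_j\Bigl(B_{jj}-\frac{\Tr B}n\Bigr)\Delta_{jj}
 =O_{\Pp}(1).
\]
Changing the signs of the keys shows that the variables $B_{jk}W_{jk}^2$, $j<k$,
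are orthogonal. Thus
$\E(\Tr BW^{(2)})^2\le Cn\,\E\max_{j\ne k}W_{jk}^4=o(1)$. Finally
$\one^\top B\one/p=O(1)$ and $|\Tr B\mathcal R|\le\fn B\fn{\mathcal R}\prec1$.

The functions $x\mapsto\varphi((a+bx)/\sigma^2)$ are analytic and uniformly
bounded on a fixed complex neighborhood of $[0,(1+\sqrt\rho)^2]$. For such
functions, Wishart linear statistics centered by $\mathrm{MP}_{n/p}$ are tight
\cite[Theorem~1.1 and Lemma~1.1]{BS}. That is,
$\Tr\varphi(T)-n\int\varphi\,d\pi=O_{\Pp}(1)$. Altogether
\[
 |\Phi_\Sigma(q)-\Phi_\pi(q)|\le n^{-0.9}
\]
with probability tending to one.

\emph{Step 4: the minimum.}
Use this bound at $q_\pi$ and $q_\pi\pm n^{-0.4}$. Near $q_\pi$, both functions
have second derivative of order one and bounded third derivative. Convexity
gives $|q_\Sigma-q_\pi|\le n^{-0.4}$, and the two minima differ by
$O(n^{-0.8})$. Comparing second differences gives
$\Phi_\Sigma''(q_\Sigma)=\Phi_\pi''(q_\pi)+O(n^{-0.1})$. This proves (b) and (c).
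\end{proof}

Now fix a deterministic sequence of key matrices satisfying
Proposition~\ref{prop:keys}. It suffices to prove Theorem~\ref{thm:main}
conditionally along every such sequence. Until Section~\ref{sec:outliers}, all
probabilities are conditional on $K$.

\section{Moments of a single row}
\label{sec:row}

The row index is dropped in this section. Let $\cV_0$ be the set of columns of
$I$ and $\Lambda\Omega$, and let $\cV=\cV_0\cup J\cV_0\cup\{u\}$. These vectors
have bounded norms. For $w\in\C^n$, put $\norm w_*=\max_{v\in\cV}|v^\top w|$.
Note that $\norm w\le\sqrt n\norm w_*$. A complex matrix $B$ is called
\begin{itemize}
\item \emph{tame} if $\fn B\le n^{2/3}$ and $|v^\top Bv'|\le1$ for all $v,v'\in\cV$;
\item \emph{admissible} if $B=XX^\top$, where $\fn{XX^*}\le n^{2/3}$ and
$\norm{X^\top v}\le1$ for all $v\in\cV$.
\end{itemize}
An admissible matrix is tame, satisfies $\norm{Bv}\le n^{1/3}$ on $\cV$, and has
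an admissible complex conjugate. Matrices will often be reduced to vectors as
follows. If $B=XX^\top$ and $g$ is an auxiliary real standard Gaussian vector,
then $w=Xg$ satisfies
\begin{equation}
 \E_gww^\top=B,\qquad\norm w\prec\fn X,\qquad
 \norm w_*\prec\max_{v\in\cV}\norm{X^\top v}.
 \label{eq:rand}
\end{equation}
Lemmas~\ref{lem:size} and \ref{lem:cum} concern $x$, and they hold with $\cV_0$
in place of $\cV$ in these definitions. They therefore apply to
\[
 \hat w:=J^\top w,\qquad\hat B:=J^\top BJ .
\]
Write $\kappa_m[\,\cdots]$ for the $m$th cumulant tensor of $x$, contracted with
the listed vectors and matrices. Let $c_j$ be the fourth cumulant of the
coordinate $x_j$. By \eqref{eq:f}, $c_j\prec n\tau\le\mu_4$.

\subsection{Expansion in the key correlations}

The expansion is a form of the multivariate Mehler formula \cite{Sl}. Let $\E_t$
refer to $s\sim\mathcal N(0,I+t\Omega)$, $0\le t\le1$. By Gaussian integration by
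parts, the $t$-derivative of $\E_t\prod_{l=1}^mf_{j_l}(s_{j_l})$ is a sum over
pairs $l<l'$. Each term carries a factor $\Omega_{j_lj_{l'}}$ and has the two
corresponding functions differentiated. Repeated indices are allowed, since
$\Omega_{jj}=0$. By \eqref{eq:keys} and \eqref{eq:f}, the Taylor remainder of
order $k$ about $t=0$ is $O_\prec(n^{(m-k)/2})$. It can be discarded for a large
fixed $k$. At $t=0$ the coordinates are independent.

The moment--cumulant formula now writes the moment as a bounded number of terms,
with constant coefficients, indexed by \emph{diagrams}. A diagram consists of $m$
\emph{legs}, a partition of the legs into \emph{vertices}, and \emph{lines}
joining legs of different vertices. Multiple lines are allowed. All legs of a
vertex carry the same index $j$, and different vertices may have equal indices.
A line contributes the corresponding entry of $\Omega$. A vertex contributes its
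\emph{weight}, the joint cumulant of the variables $f_j^{(d_l)}(s_j)$, where $l$
runs over its legs and $d_l$ counts the lines at leg $l$. By \eqref{eq:f}, a
vertex with $m'$ legs has weight $O_\prec(\mu_{m'})$, and also
$O_\prec(\phi^{m'-2})$ if $m'\ge2$. A vertex with one leg has weight zero if it
has no line, and $\Lambda_{jj}$ if it has one.

The terms factor over connected components. Hence cumulants are given by the
connected diagrams.

Contract the legs with vectors and tame matrices, called \emph{factors}, and sum
over all indices. A matrix with both legs at one vertex is replaced by its
diagonal, which is a vector. A vertex is \emph{lonely} if it meets only one
factor. A lonely vertex with exactly one line can be summed out, which moves its
factor to the neighboring vertex. We call this \emph{pruning}. Pruning a vertex
with one leg applies $\Omega\Lambda$ to that leg, and this happens at most once
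to each leg. Thus, up to constants:
\begin{itemize}
\item a vector $w$ keeps Euclidean norm at most $\norm w$ and entries at most
$\norm w_*$;
\item a tame matrix keeps Frobenius norm at most $n^{2/3}$ and entries at most one;
\item a diagonal has entries at most one where it is formed, and Euclidean norm
$O_\prec(n^{1/2})$ even after it is moved.
\end{itemize}

Let $\mu$ be the product of the numbers $\mu_{m'}$ over the original vertices. If
a diagram has $\mathsf v$ lonely vertices and $\mathsf e$ lines, then
\begin{equation}
 |\text{value}|\prec\mu\,n^{(\mathsf v-\mathsf e)/2}\prod_{\text{factors }T}\fn T .
 \label{eq:count}
\end{equation}
To see this, bound each line by $O_\prec(n^{-1/2})$ and attach the vector $\one$ to
each lonely vertex. Every index then occurs in at least two factors, and
Cauchy--Schwarz can be applied to one index at a time.

Suppose that every component meets at least two factors. After complete pruning,
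each lonely vertex has at least two lines, so $\mathsf e\ge\mathsf v$. There is
usually a further gain.

\begin{itemize}
\item[($*$)] Suppose also that the diagram is connected, that some factor is a vector,
and that the pruned diagram is neither a single vertex nor a pair of lonely
vertices. Then its value is $O_\prec(\mu\,n^{-1/2}\prod\fn T)$.
\end{itemize}
This follows from \eqref{eq:count} if $\mathsf e>\mathsf v$. If
$\mathsf e=\mathsf v$, the pruned diagram is a cycle of at least three lonely
vertices. Sum out a vertex that carries a vector $w$, with the weight absorbed in
$w$. This creates the factor $\Omega\diag(w)\Omega$, of Frobenius norm at most
$C\norm w$. It lowers $\mathsf e$ by two and $\mathsf v$ by three, so
\eqref{eq:count} gives ($*$).

\subsection{Linear and quadratic forms}

Put $\zeta^x_B=n^{-1}(x^\top Bx-\Tr\Sigma_xB)$.

\begin{lemma}
\label{lem:size}
For $w\in\C^n$, fixed even $m$, and tame $B$,
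\begin{gather}
 w^\top x\prec\norm w+\phi\norm w_*,\qquad
 \norm{w^\top x}_{L^m}\prec\norm w+\bigl(\mu_m\norm w^2\norm w_*^{m-2}\bigr)^{1/m},
 \label{eq:lin}\\
 \zeta_B^x\prec n^{-\delta/3},\qquad\norm{\zeta_B^x}_{L^4}\prec n^{-0.234}.
 \label{eq:quad}
\end{gather}
\end{lemma}

\begin{proof}
In $\E|w^\top x|^m$, prune the vertices with one leg and one line. Charge
$n^{-1/4}$ to each end of each remaining line. A remaining vertex with one leg
contributes at most $n^{-1/2}\norm w_{\ell^1}\le\norm w$. A vertex with $m'\ge2$
legs contributes $O_\prec(\mu_{m'}\norm w^2\norm w_*^{m'-2})$. This expression is
log-convex in $m'$, so the cases $m'=2$ and $m'=m$ control the others. This gives
the second bound in \eqref{eq:lin}. Using $\phi^{m'-2}$ instead of $\mu_{m'}$, with
$m$ large, gives the first.

In $\E|n\zeta_B^x|^m$, centering removes the components that meet only one
factor. Prune as before, and bound matrix entries by one. A vertex with $m'$
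legs then contributes $O_\prec(n^{m'/2})$, for a total of $n^m$. This
\emph{entrywise bound} improves in three ways.
\begin{enumerate}
\item[(i)] A vertex with $m'\ge3$ legs gains $n^{-\delta(m'-2)}\le n^{-\delta m'/3}$.
\item[(ii)] A vertex whose only legs are the two legs of one matrix has a line,
and gains $n^{-1/4}$.
\item[(iii)] A matrix joining two different vertices gains $n^{-1/3}$, because the
moduli of its entries sum to at most $Cn^{5/3}$. This applies simultaneously to
matrices with no common vertex.
\end{enumerate}
The matrices not covered by (i) or (ii) form a loopless multigraph of maximal
degree two. A third of them can be chosen with no common vertex. The total gain
is therefore at least $n^{-\delta m/3}$, which proves the first bound in
\eqref{eq:quad}.

For the second, we show that each diagram with $m=4$ is $O_\prec(n^{3.064})$. If
$\mu\le\mu_4$, complete pruning and \eqref{eq:count} give
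$\mu_4n^{8/3}\le n^{3.011}$. Otherwise the original vertices with at least three
legs have sizes
\[
 (4,3),\quad(4,4),\quad(5),\quad(5,3),\quad(6),\quad(7)\quad\text{or}\quad(8).
\]
In the entrywise bound, an original vertex of size $m'$ gains
$\mu_{m'}n^{1-m'/2}$. For $m'=3,\dots,8$ the exponents of these gains are
\[
 -0.371,\quad-0.656,\quad-0.855,\quad-0.968,\quad-0.995,\quad-0.936 .
\]
This settles every case except $(5)$. In that case, either pruning brings a new
leg to the large vertex, which gains $n^{-1/2}$, or some matrix has exactly one leg
there and (iii) applies.
\end{proof}

\begin{lemma}
\label{lem:cum}
For vectors $w,w',w''$ and tame matrices $B,B'$,
\begin{align}
 \kappa_3[w,w',w'']&\prec\mu_3\norm w_*\norm{w'}\norm{w''},\qquad
 \kappa_3[w,B]\prec\mu_3n^{1/2}\norm w,\label{eq:k3}\\
 \kappa_4[w,w,B]&=\sum_jc_jw_j^2B_{jj}
 +O_\prec\bigl(\mu_3n^{1/6}\norm w^2+n^{1/2}\norm w\norm w_*\bigr),\label{eq:k4}\\
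 \kappa_4[w,w',B]&\prec n^{1/2}\norm w\norm{w'}.\label{eq:k4crude}
\end{align}
If $B$ is admissible, then
\begin{equation}
 \kappa_4[B,B']=\sum_jc_jB_{jj}B'_{jj}+O_\prec(\mu_3n^{7/6}).\label{eq:k4BB}
\end{equation}
If $\norm w_*\le1$ and $\norm w\le R$, where $1\le R\le n^{1/3}$, then
\begin{equation}
 \kappa_6[w,w,B,B']\prec n^{1.52}R.\label{eq:k6}
\end{equation}
\end{lemma}

\begin{proof}
All diagrams here are connected, and we prune them completely. With three or
more factors, ($*$) applies unless a single vertex remains.

For the first bound in \eqref{eq:k3}, a single vertex is estimated by H\"older's
inequality. In the other cases use ($*$) and $n^{-1/2}\norm w\le\norm w_*$. For
the second, use \eqref{eq:count} if $B$ has become a vector, and ($*$) otherwise.

The main term in \eqref{eq:k4} is the diagram with one vertex of size four. All
other diagrams have $\mu\le\mu_3$, and ($*$) gives the first error term. Suppose
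that such a diagram prunes to a single vertex. If the diagonal of $B$ was formed
there, the value is $O_\prec(\mu_3\norm w^2)$. If it was moved there, then $\mu=1$
and the value is $O_\prec(n^{1/2}\norm w\norm w_*)$. This proves \eqref{eq:k4}.
Polarization and scaling give \eqref{eq:k4crude}. Applying \eqref{eq:rand}, with
$\norm w\prec\sqrt n$ and $\norm w_*\prec1$, gives \eqref{eq:k4BB}.

For \eqref{eq:k6}, first suppose that $\mu\le\mu_4$. Then ($*$) gives
$\mu_4n^{5/6}R^2\le n^{1.52}R$. A single vertex gives $O_\prec(\mu_4n)$, by
Cauchy--Schwarz on the two diagonals. If $\mu>\mu_4$, some original vertex has at
least five legs. If a single vertex remains, both diagonals were formed there,
and the value is $O_\prec(\mu_6R^2)$. Otherwise the sixth leg is a vertex with at
least two lines. Bounding matrix entries by one then gives
$O_\prec(\mu_5n^{-1}(\norm w_{\ell^1}^2+n\norm w^2))$. In both cases the value is
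$O_\prec(\mu_6R^2)$, and $\mu_6R^2\le n^{1.37}R$.
\end{proof}

\subsection{Comparison with a Gaussian row}

The attention row is $y/\sqrt{n(1+\varrho)}$ with $\varrho=2r+r^2$. The
\emph{Gaussian row} is given by the same formula, with
$y\sim\mathcal N(0,\Sigma)$ and $\varrho=-\tau/(1+\tau)$. Its covariance is
$(1+\tau)\Sigma/n$. For either row put
\[
 \zeta_B=n^{-1}(y^\top By-\Tr\Sigma B).
\]
Let $\Df[\,\cdot\,]$ be the expectation for the attention row minus the
expectation for the Gaussian row. By the definition of $\Sigma$,
$\Df[(w^\top y)^2]=0$.

\begin{proposition}[Moment comparison]
\label{prop:row}
Let $B,B'$ be admissible. Put $\xi=\zeta_B+\iota\varrho$ and
$\xi'=\zeta_{B'}+\iota'\varrho$, where $\iota,\iota'\in\{0,1\}$. For both rows,
\eqref{eq:lin} holds for $w^\top y$, \eqref{eq:quad} holds for $\xi$, and
\begin{equation}
 n^{-1}y^\top My\prec\max_{v\in\cV}v^\top Mv\qquad\text{for real }M\succeq0 .
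 \label{eq:pos}
\end{equation}
Suppose further that $\norm w_*\le1$ and $\norm w\le R$, where $1\le R\le n^{1/3}$.
Then
\begin{align}
 \Df[(w^\top y)^2\xi]&=\frac1n\sum_jc_j\hat w_j^2\hat B_{jj}
 +\iota\tau\,w^\top\Sigma w+O_\prec(n^{-0.36}R),\label{eq:first}\\
 \Df[(w^\top y)^2\xi\xi']&=\frac{w^\top\Sigma w}{n^2}\sum_jc_j\hat B_{jj}\hat B'_{jj}
 +O_\prec(n^{-0.36}R),\label{eq:second}
\end{align}
and for both rows
\begin{equation}
 \E|w^\top y|^2|\xi|^2\prec n^{-0.656}R^2+n^{-0.36}R,\qquad
 \E|w^\top y|^2|\xi|^3\prec n^{-0.019}.
 \label{eq:rem}
\end{equation}
\end{proposition}

\begin{proof}
\emph{Step 1: sizes.}
For the attention row,
\[
 w^\top y=\hat w^\top x+w^\top u,\qquad
 \xi=\zeta^x_{\hat B}+\lambda,\qquad\lambda=n^{-1}w_0^\top x+\iota r^2,
\]
where $w_0=2J^\top Bu+2\iota\sigma(n/Z)\one$. By \eqref{eq:sub} and \eqref{eq:keys},
$v^\top w_0\prec n^{0.043}$ for $v\in\cV_0$. So \eqref{eq:lin} gives
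$|r|+|\lambda|\prec n^{-0.457}$, and the bounds of Lemma~\ref{lem:size} carry over.
For the Gaussian row, $w^\top y\prec\norm w$ and $\xi\prec n^{-1/3}$.

Inequality \eqref{eq:pos} follows from \eqref{eq:rand} and
$w^\top y\prec\sqrt n\norm w_*$. H\"older's inequality gives
\[
 \E|w^\top y|^2|\xi|^3\le\norm{w^\top y}_{L^8}^2\norm\xi_{L^4}^3
 \prec\bigl(R^2+(\mu_8R^2)^{1/4}\bigr)n^{-0.702}\le2n^{-0.019}.
\]

\emph{Step 2: the forms in $x$.}
We compare the moments of $\hat w^\top x$, $\zeta^x_{\hat B}$ and
$\zeta^x_{\hat B'}$ with their values when $x$ is replaced by
$\mathcal N(0,\Sigma_x)$. Hats are omitted in this step. The difference for
$(w^\top x)^2\zeta^x_B$ is $n^{-1}\kappa_4[w,w,B]$. By \eqref{eq:k4}, it equals the
first term of \eqref{eq:first} up to $O_\prec(n^{-0.37}R)$.

For $n^2(w^\top x)^2\zeta^x_B\zeta^x_{B'}$, use the moment--cumulant formula on the
six legs. No block is a singleton or the pair of legs of one matrix. The pairings
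give the Gaussian value. The partition with blocks $\{w,w\}$ and
$\{B,B,B',B'\}$ gives, by \eqref{eq:k4BB},
\[
 w^\top\Sigma_xw\sum_jc_jB_{jj}B'_{jj}+O_\prec(\mu_3n^{7/6}R^2).
\]
Up to symmetry, the other partitions are listed below. We use
$\norm B\le\fn B\le n^{2/3}$, and the fact that $n^{-2/3}B\Sigma_xB'$ is a bounded
multiple of a tame matrix.
\begin{center}
\begin{tabular}{lll}
\toprule
Term & Bound & Source\\
\midrule
$\kappa_4[w,B\Sigma_xw,B']$ & $n^{7/6}R^2$ & \eqref{eq:k4crude}\\
$\kappa_4[w,w,B\Sigma_xB']$ & $n^{7/6}R^2$ & \eqref{eq:k4crude}\\
$\kappa_3[w,B]\,\kappa_3[w,B']$ & $\mu_3^2nR^2$ & \eqref{eq:k3}\\
$\kappa_3[w,w,\cdot]^\top B\,\kappa_3[\cdot,B']$ & $\mu_3^2n^{7/6}R$ & \eqref{eq:k3}\\
$\Tr\bigl(\kappa_3[w,\cdot,\cdot]\,B\,\kappa_3[w,\cdot,\cdot]\,B'\bigr)$
 & $\mu_3^2n^{4/3}$ & \eqref{eq:k3}\\
$\kappa_6[w,w,B,B']$ & $n^{1.52}R$ & \eqref{eq:k6}\\
\bottomrule
\end{tabular}
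\end{center}
Every error is at most $n^{1.63}R$, as required. Taking $B'=\overline B$, and using
the real and imaginary parts of $w$, we also obtain
\begin{equation}
 \E|w^\top x|^2|\zeta_B^x|^2\prec n^{-0.656}R^2+n^{-0.36}R\le2n^{-0.32}R .
 \label{eq:mixed}
\end{equation}

\emph{Step 3: the remaining terms.}
Consider \eqref{eq:first} for the attention row. By \eqref{eq:k3},
\[
 \E(\hat w^\top x)^2\lambda\prec(\mu_3n^{-0.957}+n^{-0.914})R^2,\qquad
 \E(\hat w^\top x)\xi\prec(\mu_3n^{-1/2}+n^{-0.457})R .
\]
Also $\E\xi=\iota\E r^2$. All three are $O_\prec(n^{-0.36}R)$.

In \eqref{eq:second}, the terms containing $w^\top u$ are
$O_\prec(R\norm\xi_{L^4}\norm{\xi'}_{L^4})=O_\prec(n^{-0.468}R)$. By
Cauchy--Schwarz and \eqref{eq:mixed}, the other terms containing $\lambda$ or its
counterpart for $\xi'$ are
\[
 O_\prec(n^{-0.617}R^{3/2}+n^{-0.914}R^2)=O_\prec(n^{-0.45}R).
\]
Moreover $w^\top\Sigma w=\hat w^\top\Sigma_x\hat w+O(1)$.

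For the Gaussian row, the constant $\varrho$ contributes
$-\iota\tau w^\top\Sigma w+O(\tau^2R^2)$ to the first moment and
$O(\tau n^{-1/3}R^2)$ to the second. Without $\varrho$, Wick's formula evaluates the
two moments as
\[
 \frac2nw^\top\Sigma B\Sigma w,\qquad
 \frac2{n^2}(w^\top\Sigma w)\Tr(B\Sigma B'\Sigma)+\frac8{n^2}w^\top\Sigma B\Sigma B'\Sigma w .
\]
Replacing $\Sigma$ by $J\Sigma_xJ^\top=\Sigma-uu^\top$ gives the Gaussian values of
Step~2. The change is $O(n^{-2/3}R)$, since $|w^\top u|\le1$ and
$\norm{Bu},\norm{B'u}\le n^{1/3}$. This proves \eqref{eq:first} and
\eqref{eq:second}. The first bound in \eqref{eq:rem} follows in the same way as
\eqref{eq:mixed}.
\end{proof}

\section{Conditional local law on a coarse scale}
\label{sec:local}

Let $g_1,\dots,g_n$ be independent Gaussian rows, independent of the $h_i$. Define
\[
 H_k=\sum_{i\le k}h_ih_i^\top+\sum_{i>k}g_ig_i^\top,\qquad
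 H^{(k)}=H_k-h_kh_k^\top=H_{k-1}-g_kg_k^\top .
\]
Then $H_n=Y^\top Y$, and Proposition~\ref{prop:gauss} applies to $H_0$ with
population $(1+\tau)\Sigma$. From now on $\mathfrak m$, $\Pi$ and
$L=(1+\tau)L_\Sigma$ refer to that population.

For any of these matrices $H$, write $G=G(z)=(H-z)^{-1}$, $z=E+\ii\eta$, and
$t=n^{-1}\Tr\Sigma G$. Adding a row of either kind changes $G$ by
\begin{equation}
 -\frac{Gyy^\top G}{n\Upsilon},\qquad\text{where }\
 \Upsilon=1+\varrho+\frac{y^\top Gy}n=1+t+\xi_G,\quad\xi_G=\zeta_G+\varrho .
 \label{eq:SM}
\end{equation}
The spectral theorem gives $G^*G=\eta^{-1}\im G$. For $\eta\le\eta'\le1$,
$z'=E+\ii\eta'$ and real $v$, it also gives
\begin{gather}
 v^\top\im G(z)v+|v^\top(G(z)-G(z'))v|\le\frac{2\eta'}\eta\,v^\top\im G(z')v,
 \label{eq:mono}\\
 v^\top|G(z)|v\le C\norm v^2+C\int_\eta^1v^\top\im G(E+\ii s)v\,\frac{ds}s .
 \label{eq:abs}
\end{gather}

\begin{lemma}[Transfer of a bound]
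\label{lem:transfer}
Let $O(H)$ be a polynomially bounded function with values in a Euclidean space,
and let $\psi\in[n^{-1},1]$. Let $\Delta_h$ and $\Delta_g$ be its increments when
$h_kh_k^\top$ and $g_kg_k^\top$ are added to $H^{(k)}$. Write $\E_k$ for expectation
given $H^{(k)}$. Suppose that $\norm{O(H_0)}\prec\psi$ and that, for all $k$ and both
increments,
\[
 \norm\Delta\prec\psi,\qquad n\,\E_k\norm\Delta^2\prec\psi^2,\qquad
 n\norm{\E_k(\Delta_h-\Delta_g)}\prec\psi .
\]
Then $\norm{O(H_k)}+\norm{O(H^{(k)})}\prec\psi$ for all $k$.
\end{lemma}

\begin{proof}
Fix $\gamma>0$ and an integer $m$. Put $\psi_1=n^\gamma\psi$ and
$F(o)=(\psi_1^2+\norm o^2)^m$. For $\norm\Delta\le\psi_1$ we have
$F(o+\Delta)\asymp F(o)$ and
\[
 F(o+\Delta)=F(o)+\nabla F(o)\cdot\Delta+O\bigl(F(o)\norm\Delta^2/\psi_1^2\bigr),
 \qquad\norm{\nabla F(o)}\le CF(o)/\psi_1 .
\]
Apply this at $o=O(H^{(k)})$. Up to a negligible error,
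$\E F(O(H_k))\le(1+C/n)\,\E F(O(H_{k-1}))$. Thus $\E F(O(H_k))\le C\psi_1^{2m}$, and
Markov's inequality bounds $O(H_k)$. The bound on $\Delta$ then covers $H^{(k)}$.
\end{proof}

\begin{proposition}[Coarse local law]
\label{prop:local}
Let $\eta_0=n^{-0.46}$, $L\le E\le L+3$ and $\eta_0\le\eta\le1$. Let $v$ be a
deterministic real vector and $U$ a deterministic real $n\times n$ matrix, both of
bounded norm. For all the matrices $H_k$ and $H^{(k)}$,
\[
 v^\top\im G\,v\prec\sqrt\eta,\qquad
 \frac1n\sum_j\bigl|(U^\top(G-\Pi)U)_{jj}\bigr|^2\prec n^{-2/5}.
\]
\end{proposition}

By \eqref{eq:Pi}, the second bound with $U=\Sigma^{1/2}$ implies that $|1+t|\ge c$
with high probability.

\begin{proof}
Fix a small $\eps>0$, depending on $\delta$. Write $\xi\pe\xi'$ for
$\xi\prec n^{C\eps}\xi'$, with $C$ an absolute constant.

\emph{Step 1: the bootstrap.}
It suffices to prove the proposition at $z$ under the assumption that, with high
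probability and for all the matrices involved,
\begin{equation}
 v^\top\im G\,v\le n^{7\eps}\sqrt\eta,\qquad v^\top|G|v\le n^{7\eps},\qquad
 |1+t|\ge n^{-7\eps}.
 \label{eq:apriori}
\end{equation}
Indeed, \eqref{eq:apriori} always holds for $\eta\ge n^{-4\eps}$, because
$\norm G\le1/\eta$ and $\im(z(1+t))\ge\eta$. For smaller $\eta$, it follows by
\eqref{eq:mono} and \eqref{eq:abs} from the proposition at heights at least
$\eta'=n^\eps\eta$. In particular
$t(z)-t(z')\prec n^{3\eps/2}\sqrt\eta\le n^{-\eps/2}$. A bounded number of such
steps reaches $\eta_0$.

\emph{Step 2: one replacement.}
Assume \eqref{eq:apriori}, let $G$ be the resolvent of $H^{(k)}$, and put
$\psi=\sqrt\eta\ge n^{-0.23}$. Then $\fn G^2\pe n/\psi\le n^{1.23}$. So
$n^{-7\eps}G$ is admissible, with its square root defined by functional calculus.
By Proposition~\ref{prop:row}, $\xi_G\pe n^{-\delta/3}$. Hence $1/\Upsilon\pe1$, and
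\eqref{eq:pos} gives $\im\Upsilon\pe\psi$.

The vector $w=Gv$ satisfies
\[
 \norm w\pe R:=\psi^{-1/2}\le n^{0.115},\qquad\norm w_*\pe1,\qquad\norm{\im w}_*\pe\psi .
\]
Note that $R/\psi\le n^{0.345}\le\phi$ and $R^2\le\mu_4$. Thus \eqref{eq:lin} gives
\begin{equation}
\begin{aligned}
 w^\top y&\pe\phi,&\qquad \E_k|w^\top y|^4&\pe\mu_4/\psi,\\
 \im w^\top y&\pe\phi\psi,&\E_k|\im w^\top y|^4&\pe\psi^{-2}+\mu_4\psi .
\end{aligned}
 \label{eq:wy}
\end{equation}
Expand $1/\Upsilon$ to first order in $\xi_G$. By \eqref{eq:first} and
\eqref{eq:rem},
\begin{equation}
 \Df\bigl[(w^\top y)^2/\Upsilon\bigr]\pe n^{-0.656}R^2+n^{-0.36}R\le2n^{-0.245}.
 \label{eq:drift}
\end{equation}

\emph{Step 3: the imaginary part.}
For $O=v^\top\im G\,v$, formula \eqref{eq:SM} gives
\[
 n|\Delta|\pe|w^\top y|\,|\im w^\top y|+\psi|w^\top y|^2 .
\]
By \eqref{eq:wy}, $\Delta\pe n^{-2\delta}\psi$ and
\[
 n\,\E_k\Delta^2\pe n^{-1}\bigl(\mu_4^{1/2}\psi^{-3/2}+\mu_4\bigr)\le2n^{-0.02}\psi^2 .
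\]
The right side of \eqref{eq:drift} is at most $2n^{-0.015}\psi$. Finally
$O(H_0)\prec\psi$ by Proposition~\ref{prop:gauss}(a). For small $\eps$,
Lemma~\ref{lem:transfer} gives the first assertion.

\emph{Step 4: the diagonal.}
For $O=n^{-1/2}((U^\top(G-\Pi)U)_{jj})_j\in\C^n$, the bounds \eqref{eq:pos},
\eqref{eq:wy} and \eqref{eq:drift} give
\begin{gather*}
 \norm\Delta\pe n^{-3/2}\norm{Gy}^2\pe n^{-1/2}\psi/\eta\le n^{-0.27},\\
 n\,\E_k\norm\Delta^2\pe\frac{\mu_4}{n\psi}\le n^{-0.426},\qquad
 n\norm{\E_k(\Delta_h-\Delta_g)}\pe n^{-0.245}.
\end{gather*}
Also $\norm{O(H_0)}\prec n^{-0.27}$. Lemma~\ref{lem:transfer}, with $n^{-1/5}$ in
place of $\psi$, gives the second assertion.
\end{proof}

Only weak information is needed below $\eta_0$. Since $\eta_0^{3/2}=n^{-0.69}$,
inequalities \eqref{eq:mono} and \eqref{eq:abs} show that, for
$n^{-2/3}\le\eta\le\eta_0$,
\begin{equation}
 v^\top\im G(z)v+|v^\top(G(z)-G(E+\ii\eta_0))v|\prec n^{-0.023},\qquad
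 v^\top|G(z)|v\prec1 .
 \label{eq:fine}
\end{equation}
In particular $|1+t|\ge c$ with high probability in this range too.

\section{Row replacement at the edge}
\label{sec:replace}

For $E\in[L,L+3]$, let $z=E+\ii\eta$, where
\[
 \eta=n^{-2/3}\ \text{ if }E-L\le n^{-1/4},\qquad\eta=n^{-0.64}\ \text{ otherwise.}
\]
Put $z_0=E+2\ii\eta$. Take a fixed number of further points $z_1,z_2,\dots$ with
$|z_l-z|\le n^\eps\eta$ and $\im z_l\ge n^{-\eps}\eta$. With the principal logarithm,
define
\[
 \cL_l(H)=\Tr\bigl[\log(H-z_l)-\log(H-z)\bigr],\qquad\cL=(\cL_0,\cL_1,\dots).
\]
The real part of $\cL_0$ is a smoothed count of the eigenvalues near $E$:
\[
 N(H):=\re\cL_0(H)=\frac12\sum_j\log\Bigl(1+\frac{3\eta^2}{|\lambda_j-z|^2}\Bigr)
 \asymp\eta\Tr\im G(z).
\]

\subsection{One replacement}

\begin{proposition}
\label{prop:swap}
For sufficiently small fixed $\eps>0$, the following hold with high probability,
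uniformly in $k$ and $E$.
\begin{enumerate}
\item[(a)] Both $\cL_l(H_k)$ and $\cL_l(H_{k-1})$ lie within $n^{-0.02}$ of
$\cL_l(H^{(k)})$.
\item[(b)] Let $F$ be a function of $\cL$ with values in $[0,1]$, whose derivatives up to order
four are bounded uniformly in $n$. If $F$ is constant on $\{N\ge n^\eps\}$, then
\[
 \bigl|\E_k\bigl[F(\cL(H_k))-F(\cL(H_{k-1}))\bigr]\bigr|\le n^{-1.01}.
\]
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Step 1: the increments.}
Let $G$ be the resolvent of $H^{(k)}$. Put $M_l=G(z_l)-G(z)$ and
$X_l=n^{-1}y^\top M_ly$. The conditions on $z_l$ give
$|M_l|\preceq2n^{3\eps}\im G(z)$. By \eqref{eq:pos} and \eqref{eq:fine},
$X_l\pe n^{-0.023}$. By \eqref{eq:fine}, $v^\top|G|v\prec1$. Moreover
$\fn G^2=\eta^{-1}\Tr\im G\prec n^{5/3}$.

This weaker Frobenius bound still gives $\xi_G\prec n^{-\delta/3}$. In the proof of
\eqref{eq:quad} only gain (iii) changes, from $n^{-1/3}$ to $n^{-1/6}$, and
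$\delta<1/6$. The bound on $\lambda$ in Proposition~\ref{prop:row} uses only the
quantities $v^\top Gv'$. For the Gaussian row, $\zeta_G\prec\fn G/n$. Hence
$|\Upsilon|\ge c$ with high probability.

By the determinant lemma, adding a row changes $\cL_l$ by $\log(1+X_l/\Upsilon)$.
The branch is the principal one, by continuity along the segment from $z$ to
$z_l$, on which the same bound for $X_l$ holds. This proves (a).

\emph{Step 2: Taylor expansion.}
If $N(H^{(k)})>n^\eps+1$, then (a) shows that the difference in (b) is negligible.
So assume $N(H^{(k)})\le n^\eps+1$. Then
\[
 \Tr|M_l|+\fn G\pe\eta^{-1}\le n^{2/3},
\]
and $G$ and the $M_l$ are admissible after division by $n^{C\eps}$.

The increment of $F$ is a function of the variables $X_l/\Upsilon$ that vanishes at
the origin. Near the origin it can therefore be written as
\[
 \re\sum_lX_l\Psi_l,\qquad
 \Psi_l=\frac1\Upsilon F_l\Bigl(\frac{X_0}\Upsilon,\frac{X_1}\Upsilon,\dots\Bigr),
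\]
where the functions $F_l$ and their first three derivatives are bounded. Fix $l$ and
write $M=M_l$. By \eqref{eq:rand}, $nX_l=\E_g(w^\top y)^2$, with $\norm w_*\pe1$ and
$\norm w\pe R:=\eta^{-1/2}$.

We have $\Upsilon=1+t+\xi_G$ and $X_{l'}=n^{-1}\Tr\Sigma M_{l'}+\zeta_{M_{l'}}$.
Expand $\Psi_l$ to second order in $\xi_G$, the $\zeta_{M_{l'}}$ and their complex
conjugates. These variables are small with high probability, and the complementary
event contributes negligibly. In $\Df[nX_l\Psi_l]$ the constant term cancels. By
\eqref{eq:rem}, the Taylor remainder is $\pe n^{-0.019}$. The errors in
\eqref{eq:first} and \eqref{eq:second} are $\pe n^{-0.026}$.

It remains to bound the explicit terms of \eqref{eq:first} and \eqref{eq:second},
with $ww^\top$ replaced by $M$. Since $c_j\prec n\tau$, each is $\pe\tau/\eta$. If
$\eta=n^{-0.64}$, or if $e^{\beta^2}<n^{0.08}$, then $\tau/\eta\le n^{-0.013}$, and (b)
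follows.

\emph{Step 3: cancellation by the edge shift.}
In the remaining case $\eta=n^{-2/3}$, $E-L\le n^{-1/4}$ and
$e^{\beta^2}\ge n^{0.08}$. Now $\tau/\eta\le n^{0.011}$, so a relative gain of
$n^{-0.023}$ is enough. Terms involving some $\zeta_{M_{l'}}$ have this gain, because
$(\hat M_{l'})_{jj}\pe n^{-0.023}$. If a derivative in $\xi_G$ or $\overline{\xi_G}$
falls on $F_l$, it produces a factor of size
$|n^{-1}\Tr\Sigma M_{l'}|\pe n^{-1/3}$. What is left is a bounded multiple of
\begin{equation}
 -\frac1{(1+t)^2}\Bigl(\frac1n\sum_jc_j\hat M_{jj}\hat G_{jj}+\tau\Tr\Sigma M\Bigr)
 +\frac{\Tr\Sigma M}{(1+t)^3}\,\frac1{n^2}\sum_jc_j\hat G_{jj}^2 .
 \label{eq:shift}
\end{equation}

First, $c_j=n\tau(1+O(n^{-0.07}))$. Indeed, the fourth cumulant of the lognormal
variable $V_j^0$ is $e^{6\beta^2}(1+O(n^{-0.07}))$, and
$\sigma^4=e^{2\beta^2}(1+O(n^{-0.08}))$. Truncation changes its first four moments by
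a relative amount $O_\prec(e^{-(t_*-4\beta)^2/2})=O(n^{-0.3})$.

Next, Proposition~\ref{prop:keys}(d) and the critical point equation give
$q_\Sigma=\frac12+O(n^{-0.07})$ and $L=4+O(n^{-0.07})$. By
Proposition~\ref{prop:gauss}(a),
$\norm{\Pi(E+\ii\eta_0)+\frac12I}=O(n^{-0.07})$. Proposition~\ref{prop:local}, with
$U=\Sigma^{1/2}$ and $U=J$, and \eqref{eq:fine} now yield
\[
 t=-\tfrac12+O_\prec(n^{-0.023}),\qquad
 \hat G_{jj}=-\tfrac12+O_\prec(n^{-0.023})+\omega_j,\qquad\sum_j|\omega_j|^2\prec n^{3/5}.
\]

Finally, $\sum_j(|\hat M_{jj}|+|\hat M_{jj}|^2)\pe n^{2/3}$, so
$\sum_j|\hat M_{jj}\omega_j|\pe n^{2/3-1/30}$. By Proposition~\ref{prop:keys}(a),(d)
and $u^\top Mu\pe1$, we also have
$\sum_j\hat M_{jj}-\Tr\Sigma M\pe n^{2/3-0.07}$. Up to an error
$\pe\tau n^{2/3-0.023}\le n^{-0.012}$, expression \eqref{eq:shift} therefore equals
\[
 \tau\Tr(\Sigma M)\Bigl[-4\Bigl(-\frac12+1\Bigr)+8\cdot\frac14\Bigr]=0 .
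\]
This proves (b) for small $\eps$.
\end{proof}

\subsection{Upper spectral confinement}

Fix such an $\eps$, and put $\eps'=\eps/4$.

\begin{lemma}
\label{lem:confine}
With high probability, $\lambda_1(H_k)\le L+n^{-2/3+\eps'}$ for all $k$.
\end{lemma}

\begin{proof}
We iterate the comparison, in the spirit of \cite{EX}. Let
$L+n^{-2/3+\eps'}\le E\le L+3$. Proposition~\ref{prop:gauss}(b) and a dyadic
summation give
\[
 N(H_0)\prec n\eta^2(E-L)^{-1/2}\le n^{-\eps'/2}.
\]
Put $\mathsf p(s)=\max_k\Pp(N(H_k)>s)$. For fixed $0<s'<s$, choose $F=F(N)$ equal to
zero for $N\le(s+s')/2$ and to one for $N\ge s$. By Proposition~\ref{prop:swap}(a),
the $k$th replacement has negligible effect unless $N(H^{(k)})>s'+n^{-0.02}$. That
event has probability at most $\mathsf p(s')$, up to a negligible error. Summing
part (b) gives
\[
 \mathsf p(s)\le n^{-0.01}\mathsf p(s')+\text{negligible}.
\]
Iteration shows that $\mathsf p(s)$ is negligible for every fixed $s>0$.

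An eigenvalue within $\eta$ of $E$ forces $N\ge\frac12\log\frac52$. A union bound over
a grid of energies shows that, with high probability, no $H_k$ has an eigenvalue in
$[L+n^{-2/3+\eps'},L+3]$. Proposition~\ref{prop:row}, with $B$ a multiple of $I$,
gives $\norm{h_k}^2\le2$ with high probability. Hence
$\lambda_1(H_k)\le\lambda_1(H_{k-1})+2$. The largest eigenvalue starts below the
empty interval and cannot jump across it.
\end{proof}

\subsection{The limit law}

\begin{proposition}
\label{prop:airy}
For fixed $m$,
$\bigl(n^{2/3}(\lambda_k(H_n)-L)/\varpi_\Sigma\bigr)_{k\le m}\Rightarrow(\mathfrak a_k)_{k\le m}$.
\end{proposition}

\begin{proof}
Take $E=L$, so that $\eta=n^{-2/3}$. Let $F_0$ be a smooth cutoff, equal to one below
$n^{\eps'}$ and to zero above $n^{\eps'}+1$. By Proposition~\ref{prop:gauss}(b),
$N(H_0)\prec1$. Proposition~\ref{prop:swap}, applied to $F_0(N)$, and
Lemma~\ref{lem:confine} show that the event
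\begin{equation}
 N(H)\le n^{\eps'}+1,\qquad\lambda_1(H)\le L+n^{\eps'}\eta
 \label{eq:good}
\end{equation}
has probability tending to one for both $H=H_0$ and $H=H_n$.

Fix $\gamma>0$, and let $b_1,\dots,b_m$ be bounded real sequences. Put
$b_{m+1}=2n^{\eps'}$ and $z_l=L+b_l\eta+\ii n^{-\eps}\eta$. Then
\[
 \pi^{-1}\im(\cL_l-\cL_{m+1})=\Tr\vartheta_l(H),
\]
where $\vartheta_l$ is the indicator of $[\re z_l,\re z_{m+1}]$ convolved with the
Poisson kernel of width $n^{-\eps}\eta$. It satisfies $0\le\vartheta_l\le1$ and
\begin{align*}
 \vartheta_l(\lambda)&\ge1-C_\gamma n^{-\eps}
 &&\text{if }L+(b_l+\gamma)\eta\le\lambda\le L+n^{\eps'}\eta,\\
 \vartheta_l(\lambda)&\le C_\gamma n^{\eps'-\eps}\eta^2|\lambda-z|^{-2}
 &&\text{if }\lambda\le L+(b_l-\gamma)\eta .
\end{align*}
On \eqref{eq:good}, the eigenvalues in the second range contribute
$O(n^{2\eps'-\eps})=o(1)$ in total.

Let $F_1$ increase smoothly from zero at $-2/3$ to one at $-1/3$, and set
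\[
 F=F_0(N-1)\prod_{l=1}^mF_1(\Tr\vartheta_l(H)-l).
\]
For both $H_0$ and $H_n$, the preceding bounds give
\[
 \Pp\bigl(\lambda_l>L+(b_l+\gamma)\eta\ \ \forall l\le m\bigr)-o(1)\le\E F
 \le\Pp\bigl(\lambda_l>L+(b_l-\gamma)\eta\ \ \forall l\le m\bigr)+o(1).
\]
By Proposition~\ref{prop:swap}, the two values of $\E F$ differ by $O(n^{-0.01})$.
Apply Proposition~\ref{prop:gauss}(c) to $H_0$, and let $\gamma\downarrow0$.
\end{proof}

\section{Completion of the proof}
\label{sec:completion}

We work on the event where \eqref{eq:Y} holds, and write $H=H_n=Y^\top Y$.

\subsection{The left projection}

Let $v_k$ be the unit eigenvector of $H$ for $\lambda_k=\lambda_k(H)$. For $k\le m$,
Proposition~\ref{prop:airy} gives $|\lambda_k-L|\le\eta_0$ with probability tending to
one. On that event, Proposition~\ref{prop:local} gives
\[
 (u^\top v_k)^2\le2\eta_0\,u^\top\im G(L+\ii\eta_0)u\prec n^{-0.69}.
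\]
Because $Yu=u$, we have $Y^\top u=Hu$, and so
\[
 Y^\top PY=H-(Hu)(Hu)^\top .
\]
The min--max principle, applied on the span of $v_1,\dots,v_k$, yields
\begin{equation}
 \lambda_k\ge\lambda_k(Y^\top PY)\ge\lambda_k-\sum_{l\le k}\lambda_l^2(u^\top v_l)^2
 =\lambda_k-o_{\Pp}(n^{-2/3}).
 \label{eq:left}
\end{equation}

\subsection{Restoring the Perron mode}

Let $B=\sqrt nAP$ and $\nu_k=\lambda_k(PBB^\top P)$. Since $Au=u$,
\[
 nAA^\top=nuu^\top+BB^\top .
\]
By \eqref{eq:Y}, $PY=(Z/\sigma\sqrt n)PA$, so that
\begin{equation}
 \nu_k=\sigma^2(n/Z)^2\lambda_k(Y^\top PY).
 \label{eq:nu}
\end{equation}
Also $B=(n/Z)(\sigma YP+u(PD)^\top)$. Hence $\norm B\prec\sigma$, by
Proposition~\ref{prop:keys}(a) and Lemma~\ref{lem:confine}.

For $v\perp u$ and $s\in\R$ we have
$2|s\,u^\top BB^\top v|\le\frac n2s^2+\frac2n\norm B^4\norm v^2$. Therefore
\[
 nAA^\top\succeq\frac n2uu^\top+PBB^\top P-\frac2n\norm B^4P .
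\]
Since $\nu_1\le\norm B^2<n/2$, this and Cauchy interlacing give
\begin{equation}
 \nu_k-\frac2n\norm B^4\le ns_{k+1}(A)^2\le\nu_k,\qquad1\le k\le n-1 .
 \label{eq:perron}
\end{equation}
The error is $O_\prec(\sigma^2n^{-0.914})$. Combining \eqref{eq:left}--\eqref{eq:perron}
with $|Z/n-1|\le n^{-0.9}$, we obtain
\[
 ns_{k+1}(A)^2=\sigma^2\bigl(\lambda_k+o_{\Pp}(n^{-2/3})\bigr),\qquad k\le m .
\]
The first assertion of Theorem~\ref{thm:main} now follows from
Propositions~\ref{prop:airy} and \ref{prop:keys}(c), since $L=(1+\tau)L_\Sigma$.

\subsection{Sublinearly many singular values}

Fix $\gamma>0$. For each fixed $\eta\in(0,1]$, Propositions~\ref{prop:local} and
\ref{prop:gauss}(a) give, with high probability,
\[
 c\sqrt\eta\le\frac1n\Tr\im G(L+\ii\eta)
 \le\frac\eta{\gamma^2}+\frac{\#\{k:\lambda_k>L-\gamma\}}{n\eta}.
\]
For small $\eta$, this shows that a positive fraction of the eigenvalues exceed
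$L-\gamma$. Together with Lemma~\ref{lem:confine}, it gives
$\max_{k\le m_n}|\lambda_k-L|\to0$ in probability. Now use
$\lambda_{k+1}\le\lambda_k(Y^\top PY)\le\lambda_k$, \eqref{eq:nu} and \eqref{eq:perron}.
This proves the second assertion of Theorem~\ref{thm:main}.\qed

\section{Outliers above the threshold}
\label{sec:outliers}

This section proves Theorem~\ref{thm:outliers}, following the strategy of
\cite{So,ABP}. Probabilities are unconditional again. Put
$V_{ij}=e^{\beta S_{ij}-\beta^2/2}$. Since
$\Theta_n=n^{2\theta-\theta^2/2+o(1)}$, the assumption $\theta_c<\theta<2\theta_c$
gives, for some $c>0$,
\begin{equation}
 n^{1/2+c}e^{\beta^2/2}\le\Theta_n\le n^{1-c}.
 \label{eq:range}
\end{equation}

\paragraph{The largest entries.}
Let $\hat S_{ij}=\sqrt p\,q_i^\top k_j/(\norm{q_i}\norm{k_j})$. Then
$S_{ij}-\hat S_{ij}\prec n^{-1/2}$. The density of $\hat S_{ij}$ is proportional to
$(1-s^2/p)_+^{(p-3)/2}$. Its tail is therefore asymptotic to the standard Gaussian
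tail, uniformly for $s=O(\sqrt{\log n})$. By rotational invariance, the
$\hat S_{ij}$ are pairwise independent. Each is also independent of the whole family
outside its row and column.

We use the Chen--Stein bound \cite[Theorem~1]{AGG}. Suppose that each of the indicators
$I_\alpha$ is independent of the family outside its neighborhood. Then the total
variation distance between $\sum I_\alpha$ and the Poisson law of the same mean is at
most
\[
 C\sum_{\alpha}\ \sum_{\alpha'\text{ in the neighborhood of }\alpha}
 \bigl(\E I_\alpha\,\E I_{\alpha'}+\one_{\alpha'\ne\alpha}\E I_\alpha I_{\alpha'}\bigr).
\]
Apply this to the events that $t_n(\hat S_{ij}-t_n)$ lies in a given finite union of
intervals bounded from below. Each has probability $O(n^{-2})$, so the bound is
$O(1/n)$. These points thus converge to a Poisson process of intensity $e^{-x}dx$.
As $\beta/t_n\to\theta/2$, the largest entries $V_{(1)}\ge V_{(2)}\ge\cdots$ satisfy
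\begin{equation}
 (V_{(k)}/\Theta_n)_{k\le m}\Longrightarrow(\Gamma_k^{-\theta/2})_{k\le m}.
 \label{eq:entries}
\end{equation}

Write $V=V'+V''$, where $V''$ keeps the entries with $S_{ij}>1.9\sqrt{\log n}$. With
high probability these entries have $\hat S_{ij}>1.8\sqrt{\log n}$, an event of
probability at most $n^{-1.6}$. By pairwise independence, with probability tending to
one there are at most $\sqrt n$ of them, and no two share a row or a column. Then
$s_k(V'')=V_{(k)}$ for $k\le m$, again with probability tending to one.

\paragraph{The other entries.}
The entries of $V'$ are at most $\Theta':=e^{1.9\beta\sqrt{\log n}-\beta^2/2}$, and
$\Theta'\le n^{-c}\Theta_n$. Given either $K$ or $Q$, each has mean
$1+O_\prec(n^{-1/2})$ and second moment $O_\prec(e^{\beta^2})$. For the mean we used
$(1.9-\theta)^2>1$. Given $q_i$, the entries in row $i$ are independent. Bernstein's
inequality gives, for all $i$,
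\begin{equation}
 \sum_jV_{ij}'^2\prec ne^{\beta^2}+\Theta'^2,\qquad
 \sum_jV'_{ij}-n\prec\sqrt ne^{\beta^2/2}+\Theta'.
 \label{eq:rows}
\end{equation}

Given $K$, the rows are independent. Every Hadamard power of the correlation matrix
$I+\Omega$ has norm at most $\norm{I+\Omega}$. The Hermite expansion therefore bounds
the covariance matrix of a row by $O_\prec(e^{\beta^2})$ in norm.

The matrix Chernoff inequality \cite[Theorem~1.1]{Tr} implies that a sum of
independent positive semidefinite $n\times n$ matrices, each of norm at most $R$, has
norm $O_\prec(R+R')$, where $R'$ is the norm of its mean. Apply it to the outer
products of the centered rows, discarding any row that violates the first bound in
\eqref{eq:rows}. Restoring the means and using \eqref{eq:range}, we get
\begin{equation}
 \norm{V'-\one\one^\top}\prec\sqrt ne^{\beta^2/2}+\Theta'\le2n^{-c}\Theta_n .
 \label{eq:small}
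\end{equation}

\paragraph{Conclusion.}
By \eqref{eq:range}--\eqref{eq:rows}, all row sums of $V$ are $n(1+o_{\Pp}(1))$,
uniformly. With \eqref{eq:small}, this gives
\[
 ns_{k+1}(A)=(1+o_{\Pp}(1))\,s_{k+1}(\one\one^\top+V'')+o_{\Pp}(\Theta_n).
\]
Rank-one interlacing gives $s_{k+1}(\one\one^\top+V'')\le V_{(k)}$.

For the reverse bound, let $n'\ge n-\sqrt n$ be the number of zero rows of $V''$. It is
also the number of zero columns. Compress on the left to the normalized indicator of
the zero rows and the $k$ rows that contain $V_{(1)},\dots,V_{(k)}$. Compress on the
right in the same way. The resulting matrix is
$\diag(n',V_{(1)},\dots,V_{(k)})+O(\sqrt n)$. By \eqref{eq:range}, its least singular
value is $V_{(k)}+o_{\Pp}(\Theta_n)$. Hence $ns_{k+1}(A)=V_{(k)}+o_{\Pp}(\Theta_n)$.
Theorem~\ref{thm:outliers} follows from \eqref{eq:entries} and
Lemma~\ref{lem:regular}.\qed

\section{Explicit constants and the square model}
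\label{sec:square}

The parametrization of the edge in \cite[Proposition~3.2]{J} also gives the scale.
Write $\rho_n=n/p$, and put
\begin{align*}
 \mathsf D(x)&=1+(a/b+1+\rho_n)x+\rho_nx^2,\\
 \mathsf C(x)&=2\rho_n^2x^3+3\rho_nx^2+(a/b+1-\rho_n)x-1 .
\end{align*}
It is shown there that, for $0<x<\rho_n^{-1/2}$, the substitution
$q=x/(b\mathsf D(x))$ turns $\Phi$ into $b\mathsf D(x)^2/(x(1+\rho_nx))$. Hence
\[
 \frac{d\Phi}{dx}=\frac{b\,\mathsf D(x)\mathsf C(x)}{x^2(1+\rho_nx)^2},\qquad
 \frac{dq}{dx}=\frac{1-\rho_nx^2}{b\,\mathsf D(x)^2}.
\]
At the unique root $x_*$ of $\mathsf C$ in that interval, the chain rule gives
\[
 E_n=\frac{b\,\mathsf D(x_*)^2}{x_*(1+\rho_nx_*)},\qquad
 \varpi_n^3=\frac{b^3\,\mathsf D(x_*)^5\,\mathsf C'(x_*)}
 {2x_*^2(1+\rho_nx_*)^2(1-\rho_nx_*^2)^2}.
\]

\begin{corollary}[Square model]
If $p=n$ and $\beta$ is fixed, then $E_n=E_+$ and $\varpi_n=\varpi$ do not depend on
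$n$, and
\[
 n^{2/3}\bigl(ns_2(A)^2-E_+\bigr)/\varpi\Longrightarrow\mathrm{TW}_1 .
\]
\end{corollary}

For $\beta=1$ the formulas give $x_*\approx0.4248$, $E_+\approx9.0095$ and
$\varpi\approx8.50$.

\end{document}
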